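# The Price of a Symmetric Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergent plug-and-play methods regularize an inverse problem either with the gradient of a convex function or with a general monotone operator. The second class is larger, but it has not been known whether the first loses more than a constant factor in accuracy. We show that it can lose a factor nearly linear in the dimension $d$. For a diagonal forward operator and white Gaussian noise, we construct a prior on which no convex regularizer improves appreciably on unregularized least squares, while a monotone operator lowers the mean squared error by a factor of order $d/\log^5 d$. A similar separation holds for denoising under white impulse noise, where we determine the worst-case factor up to logarithms. Under Gaussian noise the loss can be repaired: with a back-projected data term, one convex regularizer comes within a factor of 4 of every monotone operator.

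## 1 Introduction

Learned regularizers are widely used to solve inverse problems, often through plug-and-play (PnP) iterations [1] or regularization by denoising (RED) [2]. An unconstrained network gives no guarantee that these iterations converge, so the learned map is usually restricted to a class for which they do.

Two classes give convergence to a global solution. One consists of the (sub)gradients of convex functions, whose resolvents are proximal operators [3], [4]. The other consists of all maximal monotone operators, whose resolvents are the firmly nonexpansive denoisers [5], [6]. For smooth maps, the only difference is that the first class requires a symmetric Jacobian.

There are good reasons to expect symmetry to be harmless. The two classes coincide in dimension one. Under white Gaussian noise, every admissible linear denoiser is symmetric [7], and the posterior mean solves a penalized least squares problem, although the penalty may be nonconvex [8]. Trained gradient denoisers also perform about as well as unconstrained ones [9], [10]. To our knowledge, the following question has remained open: *is the best convex regularizer always as accurate as the best monotone operator, up to a constant factor?*

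**Contributions**: We answer this question in the negative and bound the gap from both sides. Let $\mathcal R_{\rm cvx}$ and $\mathcal R_{\rm mon}$ be the smallest mean squared errors in the two classes.

- For linear inverse problems with white Gaussian noise, $\mathcal R_{\rm cvx}/\mathcal R_{\rm mon}$ can be of order $d/\log^5 d$ (Thm. 1).
- For denoising under unit-variance impulse noise, every nonexpansive gradient denoiser can have error close to $d$, which is the error of doing nothing, while $\mathcal R_{\rm mon}$ is polylogarithmic (Thm. 2).
- For white noise of norm $\sqrt d$, the ratio never exceeds $64d$ (Thm. 3). Its worst case is therefore $d$ up to logarithms.
- For Gaussian noise, replacing the data term $\|Ax-y\|^2$ by $\|A^\top(Ax-y)\|^2$ reduces the gap to a factor of 4 for every prior and every injective $A$ (Thm. 4).

The lower bounds apply to all convex penalties, including those designed with full knowledge of the prior and the noise.

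**Paper Organization**: Sec. 2 reviews earlier work and Sec. 3 defines the estimators. Sec. 4 constructs the signal set used in both separations, which are proved in Sec. 5. Sec. 6 gives the upper bounds.

**Notation**: $\|\cdot\|$ is the Euclidean norm, $e_1$ is the first coordinate vector, and $\odot$ is the entrywise product. $J_V$ is the Jacobian of $V$, and $\preceq$ is the positive semidefinite order. Convex functions are proper and lower semicontinuous. Priors have finite second moments. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Related Work

Pesquet et al. [5] proposed learning a maximal monotone operator in place of a subdifferential, and [6] studies empirical risk minimization over firmly nonexpansive maps. Reehorst and Schniter [11] show that RED has no explicit regularizer when the Jacobian of the denoiser is not symmetric. Ebner and Haltmeier [12] give convergent denoisers that are not proximal. These works distinguish the two classes as sets of maps. They do not compare the best risks attainable in them.

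Lower bounds for convex regularization are known against other benchmarks. Celentano and Montanari [13] and Tan, Yang and Rush [14] compare convex penalties with Bayesian procedures under random designs. Zhang, Wainwright and Jordan [15] prove a polynomial gap between coordinate-separable penalties and subset selection. Bellec [16] bounds the bias of convex estimators at large signal amplitude, a regime that we also use. In contrast, our penalty is unrestricted and our competitor is itself monotone, so the gap is due to symmetry alone.

Our construction uses several classical ideas. Martingales on trees are the standard obstruction to uniform convexity [17]. Weighting the edges of a path by their distance from its endpoint resembles Bourgain's embedding of trees into Hilbert space [18]. We reduce dimension by a Johnson–Lindenstrauss argument [19], which produces a Euclidean analogue of a tree code [20]. The new observation is that such a tree carries a small monotone vector field that no small gradient field can replace. Thm. 4 uses Caffarelli's contraction theorem [21] and an integration by parts related to Fathi's construction of Stein kernels from transport maps [22].

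## 3 Convex and Monotone Regularizers

We observe
$$y=A\theta+\xi,$$
where $A$ has full column rank, $\theta\in\mathbb R^d$ has prior $\pi$, and the noise $\xi$ is independent of $\theta$. The risk of an estimator is $\mathcal R(\hat\theta)=\mathbb E\|\hat\theta(y)-\theta\|^2$.

**Definition 1 (Monotone Operator).** A set $M\subset\mathbb R^d\times\mathbb R^d$ is monotone if $\langle x-x',g-g'\rangle\ge0$ for all $(x,g),(x',g')\in M$. It is maximal if no larger set is monotone. We write $g\in M(x)$ for $(x,g)\in M$.

We use the following standard facts.

**Lemma 1 (Resolvents and Proximal Operators: [23], [24]).**

a) Every monotone set extends to a maximal monotone operator $M$. The resolvent $(I+M)^{-1}$ is a 1-Lipschitz map defined on all of $\mathbb R^d$, and it sends $x+g$ to $x$ whenever $g\in M(x)$. Resolvents are exactly the firmly nonexpansive maps.

b) A map equals $\operatorname{prox}_f=(I+\partial f)^{-1}$ for a convex $f$ if and only if it is the 1-Lipschitz gradient of a convex function. In that case $I-\operatorname{prox}_f$ is also such a gradient.

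**Definition 2 (Regularized Estimators).** For a maximal monotone $M$, let $\hat\theta_M(y)$ be the solution $x$ of
$$A^\top(y-Ax)\in M(x).$$
For a convex $f$, let
$$\hat\theta_f(y)=\hat\theta_{\partial f}(y)=\arg\min_x\ \tfrac12\|Ax-y\|^2+f(x).$$
Set $\mathcal R_{\rm mon}=\inf_M\mathcal R(\hat\theta_M)$ and $\mathcal R_{\rm cvx}=\inf_f\mathcal R(\hat\theta_f)$.

The operator $A^\top A+M$ is maximal and strongly monotone, so $\hat\theta_M$ is a well-defined Lipschitz function of $A^\top y$. It is the limit of the forward–backward PnP iteration with a small step size $s$ and denoiser $(I+sM)^{-1}$.

**Remark 1.** If $A$ is invertible, then $A\hat\theta_f=\operatorname{prox}_{f\circ A^{-1}}$. The residual $y-A\hat\theta_f(y)$ is thus the 1-Lipschitz gradient of a convex function. Similarly, if a denoiser $D$ is any 1-Lipschitz gradient map, then $I-D$ is the gradient of a convex function [25, Rem. 3] and is 2-Lipschitz. Our lower bounds use only these properties of the residual.

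## 4 Monotone Trees

This section constructs a set of signals indexed by the nodes of a tree. We first show that the set carries a small vector field that is monotone with a margin. We then derive an inequality that every gradient residual must satisfy on it.

### 4.1 Construction

A *random descent* starts at the root and moves to a uniformly chosen child until it reaches a leaf.

**Lemma 2 (Monotone Tree).** For every sufficiently large power of two $m$, there are a finite rooted tree, distinct points $x_v\in\mathbb Z^m$ with $x_{\rm root}=0$, and vectors $b_v\in\mathbb R^m$ with the following properties.

a) At each internal node $v$, the increment $\delta=x_w-x_v$ to a uniform child $w$ satisfies $\delta\in\{\pm1\}^m$, $\mathbb E\delta=0$ and $\mathbb E\delta\delta^\top=I$.

b) The expected length $N$ of a random descent satisfies $cm/\log^2m\le N\le m$.

c) For all nodes $v,w$,
$$\|b_v\|^2\le\frac{C\log^2m}{m},\qquad \langle b_v-b_w,x_v-x_w\rangle\ge2\|x_v-x_w\|_\infty. \tag{1}$$

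*Proof.* **Step 1: an orthogonal tree.** Let $n=\lfloor c_1m/\log^2m\rfloor$ for a small absolute constant $c_1$, and let $\ell=1+\log n$. Take the complete tree of depth $n$ in which the children of each node are labeled by the pairs $(a,s)\in\{1,\dots,m\}\times\{\pm1\}$.

Introduce orthonormal vectors $u_{v,a}$, one for each internal node $v$ and each $a$. Attach $s\,u_{v,a}$ to the edge from $v$ to its child $(a,s)$. Vectors on distinct edges have inner product $0$ or $-1$, and $-1$ occurs only when the edges leave the same node.

If the path from the root to $v$ carries the vectors $u_1,\dots,u_t$, set
$$p_v=\sum_{i=1}^tu_i,\qquad q_v=\sum_{i=1}^t\frac{u_i}{\sqrt{t-i+1}}.$$
Then $\|q_v\|^2\le\ell$. Suppose that $v$ and $w$ lie $k$ and $k'$ levels below their last common ancestor, and put $s_{vw}=\sqrt k+\sqrt{k'}$. We have
$$\langle q_v,p_v-p_w\rangle\ge\sum_{i=1}^ki^{-1/2}\ge\sqrt k,$$
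and the same bound holds with $v$ and $w$ exchanged. Hence
$$\langle q_v-q_w,p_v-p_w\rangle\ge s_{vw},\qquad\|p_v-p_w\|\le s_{vw}. \tag{2}$$

**Step 2: embedding in $\mathbb R^m$.** Let $h_1,\dots,h_m$ be the rows of a Hadamard matrix, and let $\sigma_v\in\{\pm1\}^m$ be independent and uniform. Define a linear map by $\Phi u_{v,a}=\sigma_v\odot h_a$, and set $x_v=\Phi p_v$. Property a) holds for every choice of the signs.

Consider vectors $\alpha,\beta$ that involve at most two of the $u_{v,a}$ for each $v$. Orthogonality of the $h_a$ gives $\mathbb E\langle\Phi\alpha,\Phi\beta\rangle=m\langle\alpha,\beta\rangle$. Each coordinate $(\Phi\alpha)_j$ is a Rademacher sum whose squared coefficients add up to at most $2\|\alpha\|^2$. The products $(\Phi\alpha)_j(\Phi\beta)_j$ therefore have subexponential norm at most $C\|\alpha\|\|\beta\|$, and they are independent over $j$. By Bernstein's inequality [26, Sec. 2.8],
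$$\left|\tfrac1m\langle\Phi\alpha,\Phi\beta\rangle-\langle\alpha,\beta\rangle\right|\le\frac{\|\alpha\|\|\beta\|}{4\sqrt\ell} \tag{3}$$
except with probability $2e^{-cm/\ell}$.

Apply (3) to all pairs $(q_v-q_w,\ p_v-p_w)$ and $(q_v,q_v)$. There are at most $2(2m)^{2n+2}\le\exp(Cc_1m/\log m)$ of them. If $c_1$ is small enough, some choice of signs satisfies all these inequalities. Fix such a choice. Since $\|q_v-q_w\|\le2\sqrt\ell$, (2) gives
$$\langle\Phi q_v-\Phi q_w,x_v-x_w\rangle\ge\tfrac m2s_{vw},\qquad\|\Phi q_v\|^2\le2m\ell. \tag{4}$$
In particular, the points $x_v$ are distinct.

**Step 3: pruning.** Let $\lambda=\sqrt{8\log m}$. Call $v$ *bad* if $\|x_v-x_w\|_\infty>\lambda\sqrt k$ for some ancestor $w$ at distance $k$. Delete all strict descendants of bad nodes.

Along a random descent in the complete tree, each coordinate is a simple random walk. By Hoeffding's inequality, the descent meets a bad node with probability at most $2mn^2e^{-\lambda^2/2}\le1/2$. The pruned tree thus has $n/2\le N\le n$, which is b).

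The parent of a remaining node is not bad. A remaining node is therefore within $(\lambda+1)\sqrt k$, in the sup norm, of its ancestor at distance $k$. It follows that $\|x_v-x_w\|_\infty\le(\lambda+1)s_{vw}$. By (4), the vectors $b_v=4(\lambda+1)\Phi q_v/m$ satisfy (1). ∎

The margin in (1) means that the field $b_v$ remains monotone after any perturbation of $\ell_1$ norm at most one. Such a perturbation can be much longer than $b_v$. This will allow a monotone operator to absorb large noise at the cost of a small bias.

### 4.2 An Obstruction for Gradients

**Definition 3 (Tree Priors).** Let $\pi_{\rm leaf}$ be the law of the last node of a random descent. For an internal node $v$, let $\pi_{\rm int}(v)$ be the probability that the descent visits $v$, divided by $N$. Set
$$\pi_\varepsilon=(1-\varepsilon)\pi_{\rm int}+\varepsilon\pi_{\rm leaf}.$$

We write $\mathbb E_{\rm int}$ and $\mathbb E_{\rm leaf}$ for expectations over a node with the corresponding law and over independent noise. By Lemma 2a) and optional stopping,
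$$\mathbb E_{\rm leaf}\,x_vx_v^\top=NI. \tag{5}$$

If a gradient field absorbs the noise at the internal nodes, its potential must grow on average at each step of the descent. The total growth is of order $N$, but each coordinate travels only about $\sqrt N$. The gradient at the leaves must therefore be large. The next lemma makes this precise.

**Lemma 3 (Gradient Obstruction).** Let $\xi\in\mathbb R^d$ be centered with finite third moment. Let $B:\mathbb R^m\to\mathbb R^d$ be linear, and let $t=t(\xi)\in\mathbb R^m$ be linear in $\xi$ with $\mathbb E\|t\|_1=1$. Put $\mu_v=\mu_0+LBx_v$, where $L>0$. Let $S$ be the 2-Lipschitz gradient of a convex function, and set $\Delta_v=\xi-S(\mu_v+\xi)$. Then
$$\mathbb E\langle\xi,Bt\rangle-\frac KL\le\mathbb E_{\rm int}\langle\Delta_v,Bt\rangle-\frac1N\mathbb E_{\rm leaf}\langle\Delta_v,Bx_v\rangle, \tag{6}$$
where $K=\mathbb E[(1+\|t\|_1)\|\xi\|^2]$.

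*Proof.* Write $S=\nabla F$, $S_v=S(\mu_v+\xi)$ and $\phi_v=F(\mu_v)/L$. Convexity and smoothness give
$$F(\mu_w)\ge F(\mu_v+\xi)+\langle S_v,\mu_w-\mu_v-\xi\rangle,$$
$$F(\mu_v)\le F(\mu_v+\xi)-\langle S_v,\xi\rangle+\|\xi\|^2.$$
Subtracting, we obtain for all $v$, $w$ and $\xi$
$$\phi_w-\phi_v\ge\langle S_v,B(x_w-x_v)\rangle-\|\xi\|^2/L. \tag{7}$$

Let $v$ be internal, and let $w$ be a uniform child with increment $\delta$, independent of $\xi$. The weight $\omega=\|t\|_1+\langle\delta,t\rangle$ is nonnegative because $\|\delta\|_\infty=1$. It satisfies
$$\mathbb E[\omega\mid\delta]=1,\qquad\mathbb E[\omega\mid\xi]=\|t\|_1,\qquad\mathbb E[\omega\delta\mid\xi]=t.$$
Multiplying (7) by $\omega$ and taking expectations yields
$$\mathbb E\phi_w-\phi_v\ge\mathbb E\langle S_v,Bt\rangle-\mathbb E[\|t\|_1\|\xi\|^2]/L.$$
Sum over the internal nodes, weighted by their visit probabilities. The left side telescopes, so
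$$\mathbb E_{\rm leaf}\phi_v-\phi_{\rm root}\ge N\Big(\mathbb E_{\rm int}\langle S_v,Bt\rangle-\mathbb E[\|t\|_1\|\xi\|^2]/L\Big).$$

Taking $v$ to be a leaf and $w$ the root in (7) gives
$$\mathbb E_{\rm leaf}\phi_v-\phi_{\rm root}\le\mathbb E_{\rm leaf}\langle S_v,Bx_v\rangle+\mathbb E\|\xi\|^2/L.$$
Combine the last two displays, divide by $N\ge1$, and substitute $S_v=\xi-\Delta_v$. Since $\mathbb E_{\rm leaf}\langle\xi,Bx_v\rangle=0$, this proves (6). ∎

## 5 Separation Results

This section applies the tree first to inverse problems with Gaussian noise and then to denoising.

### 5.1 Inverse Problems with Gaussian Noise

**Theorem 1 (Separation under Gaussian Noise).** Fix $\varepsilon\in(0,1/5)$ and let $d$ be sufficiently large. Let $A=\operatorname{diag}(1,d,\dots,d)$ and $\xi\sim\mathcal N(0,I_d)$. There is a finitely supported prior for which
$$\mathcal R_{\rm cvx}\ge1-5\varepsilon,\qquad\mathcal R_{\rm mon}\le\frac{C\log^5d}{\varepsilon^2d}.$$

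*Proof.* Apply Lemma 2 with the largest power of two $m\le d$, and pad $x_v$ and $b_v$ with zeros. For large $d$ we have $N\ge\varepsilon^{-2}$. Set
$$a=\varepsilon\sqrt{N/d}\le1,\qquad P=\operatorname{diag}(1,a,\dots,a),\qquad B=A^{-1}P.$$
Let $\mu_v=LBx_v$ and $\theta_v=A^{-1}\mu_v$, with $v\sim\pi_\varepsilon$. The amplitude $L$ is chosen large enough for both parts below.

**Convex regularizers.** Fix a convex $f$ and let $S(y)=y-A\hat\theta_f(y)$. By Rem. 1, Lemma 3 applies, with $\Delta_v=A(\hat\theta_f-\theta_v)$. Let $\rho_{\rm int}$ and $\rho_{\rm leaf}$ be the risks under the two components of the prior.

Take $t=\xi_1e_1/c_0$, where $c_0=\mathbb E|\xi_1|\le1$, and require $L\ge K/\varepsilon$. Since $Bt=t$, the left side of (6) is at least $(1-\varepsilon)/c_0$. By Cauchy–Schwarz,
$$\mathbb E_{\rm int}\langle\Delta_v,Bt\rangle\le\sqrt{\rho_{\rm int}}/c_0.$$
For the leaf term, $\langle\Delta_v,Bx_v\rangle=\langle\hat\theta_f-\theta_v,Px_v\rangle$, and (5) gives
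$$\mathbb E_{\rm leaf}\|Px_v\|^2\le N(1+da^2)\le2\varepsilon^2N^2.$$
Thus (6) implies
$$1-\varepsilon\le\sqrt{\rho_{\rm int}}+\sqrt2\,\varepsilon\sqrt{\rho_{\rm leaf}}.$$
The total risk is $(1-\varepsilon)\rho_{\rm int}+\varepsilon\rho_{\rm leaf}$. Another application of Cauchy–Schwarz gives
$$\mathcal R(\hat\theta_f)\ge\frac{(1-\varepsilon)^2}{(1-\varepsilon)^{-1}+2\varepsilon}\ge1-5\varepsilon.$$

**A monotone operator.** Let $r=2\sqrt{\log d}$. For each node $v$ and each $z\in[-r,r]^d$, set
$$g_v(z)=2rB^{-1}b_v+z_1e_1.$$
We claim that the set of all pairs $\big(\mu_v+z-g_v(z),\ g_v(z)\big)$ is monotone. For two pairs with $g=g_v(z)$ and $g'=g_w(z')$, the quantity to be checked is
$$\langle\mu_v-\mu_w,g-g'\rangle+\langle z-z'-(g-g'),g-g'\rangle. \tag{8}$$
If $v=w$, both terms vanish because $g-g'=(z_1-z_1')e_1$. If $v\ne w$, then by (1) the first term is at least
$$L(4r-2r)\|x_v-x_w\|_\infty\ge2rL.$$
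The second term is bounded independently of $L$. Hence (8) is nonnegative for all pairs once $L$ is large.

Extend the set to a maximal monotone operator $\Gamma$, and let $M=A^\top\Gamma A$. Then $A\hat\theta_M=(I+\Gamma)^{-1}$. For $z\in[-r,r]^d$, Lemma 1a) gives
$$\hat\theta_M(\mu_v+z)-\theta_v=A^{-1}(z-z_1e_1)-2rP^{-1}b_v,$$
which has norm at most $\|z\|/d+2r\|b_v\|/a$.

Let $z$ be the projection of $\xi$ onto $[-r,r]^d$. Then $\mathbb E\|\xi-z\|^2\le de^{-r^2/2}=1/d$. The map $\hat\theta_M$ is 1-Lipschitz because $\|A^{-1}\|=1$. For every $v$, we conclude that
$$\big(\mathbb E\|\hat\theta_M(\mu_v+\xi)-\theta_v\|^2\big)^{1/2}\le\frac2{\sqrt d}+\frac{2r\|b_v\|}a.$$
Finally, Lemma 2 gives $r^2\|b_v\|^2/a^2\le C\log^3d/(\varepsilon^2N)\le C\log^5d/(\varepsilon^2d)$. ∎

Unregularized least squares has risk $\operatorname{tr}(A^\top A)^{-1}\le1+1/d$ in Thm. 1. Convex regularization thus removes almost none of the error, while monotone regularization removes almost all of it. The monotone bound holds at every signal in the support, so the separation also holds for worst-case risk. Both requirements on $L$ are met by a polynomial in $d$ and $1/\varepsilon$.

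### 5.2 Denoising with White Noise

We now take $A=I$, so that we are comparing proximal denoisers with firmly nonexpansive ones.

**Definition 4 (Impulse Noise).** Each coordinate of $\xi$ equals $\sqrt d$ with probability $1/(2d)$, equals $-\sqrt d$ with the same probability, and is otherwise zero. In the *independent* model the coordinates are independent. In the *single-impulse* model exactly one coordinate is nonzero.

In both models $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I$, so the identity map has risk $d$.

**Theorem 2 (Separation for Denoising).** Fix $\varepsilon\in(0,1/5)$ and let $d$ be sufficiently large. For $A=I$ and either model in Def. 4, there is a finitely supported prior for which
$$\mathcal R_{\rm cvx}\ge(1-5\varepsilon)d,\qquad\mathcal R_{\rm mon}\le C\varepsilon^{-4}\log^8d.$$
The lower bound holds for every denoiser that is a 1-Lipschitz gradient map.

*Proof.* Let $m$ be the largest power of two not exceeding $c_2\varepsilon^2d/\log^2d$. If the absolute constant $c_2$ is small enough, then $m\le\varepsilon d$, and Lemma 2b) gives
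$$m^2/(Nd)\le\varepsilon^2. \tag{9}$$
Divide the coordinates into $k=\lfloor d/m\rfloor$ blocks of size $m$ and a remainder. The signal equals $Lx_{v_i}$ on block $i$ and zero on the remainder, where $v_1,\dots,v_k\sim\pi_\varepsilon$ are independent.

**Gradient denoisers.** Let $D$ be a 1-Lipschitz gradient map and let $S=I-D$. By Rem. 1, Lemma 3 applies. Fix a block, let $B$ be its inclusion into $\mathbb R^d$, and set $t=(\sqrt d/m)B^\top\xi$. Then
$$\mathbb E\|t\|_1=1,\qquad\mathbb E\langle\xi,Bt\rangle=\sqrt d,\qquad\mathbb E\|t\|^2=d/m.$$
Choose $L\ge K/(\varepsilon\sqrt d)$. Apply (6) conditionally on the signals in the other blocks, and then average over those signals.

Let $\rho_{\rm int}$ and $\rho_{\rm leaf}$ be the mean squared errors within the fixed block when its node has law $\pi_{\rm int}$ and $\pi_{\rm leaf}$. Cauchy–Schwarz and (5) give
$$(1-\varepsilon)\sqrt d\le\sqrt{\rho_{\rm int}\,d/m}+\sqrt{\rho_{\rm leaf}\,m/N}.$$
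By (9), this implies $(1-\varepsilon)\sqrt m\le\sqrt{\rho_{\rm int}}+\varepsilon\sqrt{\rho_{\rm leaf}}$. The block therefore contributes at least
$$\frac{(1-\varepsilon)^2m}{(1-\varepsilon)^{-1}+\varepsilon}\ge(1-4\varepsilon)m$$
to the risk. Summing over blocks and using $km\ge(1-\varepsilon)d$ proves the lower bound.

**A monotone operator.** Let $b(\theta)$ be the concatenation of $b_{v_1},\dots,b_{v_k}$, padded with zeros. By (1),
$$\langle b(\theta)-b(\theta'),\theta-\theta'\rangle\ge2\|\theta-\theta'\|_\infty.$$
Set $j=\lceil\log d\rceil$ and $r=j\sqrt d$. By Hölder's inequality, the pairs $(\theta,\ rb(\theta)+z)$ with $\|z\|_1\le r$ form a monotone set. Let $M$ be a maximal extension. Its resolvent is 1-Lipschitz and sends $\theta+rb(\theta)+z$ to $\theta$. Taking $z=\xi\,\mathbf 1\{\|\xi\|_1\le r\}$ gives
$$\|\hat\theta_M(\theta+\xi)-\theta\|\le r\|b(\theta)\|+\|\xi\|\,\mathbf 1\{\|\xi\|_1>r\}.$$

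The square of the first term is at most $Cj^2(d/m)^2\log^2d\le C\varepsilon^{-4}\log^8d$. The second term vanishes in the single-impulse model. In the independent model it requires more than $j$ impulses, and its second moment is at most
$$d\binom{d-1}{j}d^{-j}\le\frac d{j!}\le1.\qquad∎$$

**Remark 2.** The denoiser in Thm. 2 has the form $(I+Q)/2$ with $Q$ 1-Lipschitz, and the observation takes finitely many values. Certifiably 1-Lipschitz networks approximate $Q$ uniformly on compact sets [27], [28]. A firmly nonexpansive network therefore attains the upper bound. The lower bound applies to nonexpansive gradient networks of any size.

## 6 Upper Bounds

This section shows that the order of the gap in Thm. 2 is optimal up to logarithms. It then shows that a change of data term removes the gap in Thm. 1.

### 6.1 Bounded White Noise

**Theorem 3 (Upper Bound for Denoising).** Let $A=I$. Suppose that $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top=I$ and $\|\xi\|\le r$ almost surely. Then, for every prior,
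$$\mathcal R_{\rm cvx}\le64r^2\,\mathcal R_{\rm mon}.$$

*Proof.* Fix $M$, and let $\rho(\theta)$ be the risk of $\hat\theta_M$ at $\theta$. Write $\theta-\theta'=su$ with $s\ge0$ and $\|u\|=1$. Add independent noises $\xi,\xi'$ to the two signals, and let $\Delta$ be the difference of the two estimation errors.

Monotonicity gives $\langle su+\Delta,\ \xi-\xi'-\Delta\rangle\ge0$, and hence
$$s\langle u,\xi'-\xi\rangle\le(s+2r)\|\Delta\|.$$
The variable $\langle u,\xi'-\xi\rangle$ is symmetric with variance 2, so its positive part has second moment 1. Therefore
$$\frac{s^2}{(s+2r)^2}\le\mathbb E\|\Delta\|^2\le2\big(\rho(\theta)+\rho(\theta')\big). \tag{10}$$

Now take $f(x)=r\|x-\theta'\|$, and let $\Pi$ be the projection onto the ball of radius $r$. The error of $\hat\theta_f$ at $\theta$ is $\Pi(\xi)-\Pi(\xi+su)$. Its norm is at most $\min(s,2r)\le4rs/(s+2r)$. By (10), its risk at $\theta$ is at most $32r^2(\rho(\theta)+\rho(\theta'))$. Averaging over independent $\theta,\theta'\sim\pi$ gives $\mathcal R_{\rm cvx}\le64r^2\mathcal R(\hat\theta_M)$. ∎

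**Corollary 3.1.** For denoising under single-impulse noise and all large $d$, the supremum of $\mathcal R_{\rm cvx}/\mathcal R_{\rm mon}$ over priors lies between $cd/\log^8d$ and $64d$.

*Proof.* Take $\varepsilon=1/10$ in Thm. 2 and $r=\sqrt d$ in Thm. 3. ∎

### 6.2 Gaussian Noise and a Back-Projected Data Term

We construct the next regularizer from an optimal transport map. The following lemma combines the regularity theorem [29, Cor. 5] with the matrix form of Caffarelli's contraction theorem [30], [31].

**Lemma 4 (Contractive Transport).** Let $\Sigma\succ0$. Let $p$ be a smooth positive density on $\mathbb R^d$ with finite second moment and $-\nabla^2\log p\preceq\Sigma^{-1}$. The Brenier map $T$ from $p$ to $\mathcal N(0,\Sigma)$ is a smooth diffeomorphism of $\mathbb R^d$ whose Jacobian is symmetric and satisfies $0\prec J_T\preceq I$.

**Theorem 4 (Back-Projection Closes the Gap).** Let $\xi\sim\mathcal N(0,I)$. For every $A$ of full column rank and every prior, there is a convex $f$ such that
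$$\tilde\theta(y)=\arg\min_x\ \tfrac12\|A^\top(Ax-y)\|^2+f(x)$$
satisfies $\mathcal R(\tilde\theta)\le4\,\mathcal R_{\rm mon}$.

*Proof.* Put $\Sigma=A^\top A$, $W=A^\top\xi\sim\mathcal N(0,\Sigma)$ and $U=A^\top y=\Sigma\theta+W$. The density $p$ of $U$ is smooth and positive. The function $\log p(u)+\frac12u^\top\Sigma^{-1}u$ is a log-Laplace transform, so it is convex and Lemma 4 applies. Let $T$ be the resulting map, and write $H=J_T$ and $G=T(U)\sim\mathcal N(0,\Sigma)$.

By Lemma 1b), $I-T=\operatorname{prox}_{f_0}$ for a convex $f_0$. With $f(x)=f_0(\Sigma x)$, we get
$$\tilde\theta=\Sigma^{-1}(U-G).$$

Fix a maximal monotone $M$ and regard $\hat\theta_M$ as a function of $u=A^\top y$. Define the Lipschitz map
$$V(u)=\Sigma^{-1}u-\hat\theta_M(u).$$
If $x=\hat\theta_M(u)$, then $g=u-\Sigma x$ lies in $M(x)$ and $V(u)=\Sigma^{-1}g$. For two inputs,
$$\langle V(u)-V(u'),u-u'\rangle=\langle\Sigma^{-1}(g-g'),g-g'\rangle+\langle g-g',x-x'\rangle\ge0.$$
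Hence $J_V+J_V^\top\succeq0$ almost everywhere.

Let $\Psi$ be a compactly supported Lipschitz vector field. Gaussian integration by parts, applied to $\Psi$ in the variable $W$ and to $\Psi\circ T^{-1}$ in the variable $G$, gives
$$\mathbb E\langle\Psi(U),\Sigma^{-1}W\rangle=\mathbb E\operatorname{tr}J_\Psi,\qquad\mathbb E\langle\Psi(U),\Sigma^{-1}G\rangle=\mathbb E\operatorname{tr}(J_\Psi H^{-1}). \tag{11}$$
Here and below, functions of $u$ are evaluated at $U$.

Take a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=1$. Put $\eta_j(u)=\chi(T(u)/j)$. This function has compact support, and $\nabla\eta_j=j^{-1}H\nabla\chi(T/j)$. Subtracting the two identities in (11) for $\Psi=\eta_jV$ gives
$$\mathbb E\big[\eta_j\langle V,\Sigma^{-1}(G-W)\rangle\big]=\mathbb E\big[\eta_j\operatorname{tr}(J_V(H^{-1}-I))\big]+\tfrac1j\,\mathbb E\langle\nabla\chi(G/j),(I-H)V\rangle.$$
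The first term on the right is nonnegative because $H^{-1}-I\succeq0$. The second is at most $\|\nabla\chi\|_\infty\mathbb E\|V\|/j$ in absolute value. Letting $j\to\infty$, dominated convergence gives
$$\mathbb E\langle V,\Sigma^{-1}G\rangle\ge\mathbb E\langle V,\Sigma^{-1}W\rangle.$$

Since $G$ and $W$ have the same law, it follows that
$$\mathbb E\|\tilde\theta-\hat\theta_M\|^2=\mathbb E\|V-\Sigma^{-1}G\|^2\le\mathbb E\|V-\Sigma^{-1}W\|^2=\mathcal R(\hat\theta_M).$$
The triangle inequality yields $\mathcal R(\tilde\theta)\le4\mathcal R(\hat\theta_M)$. The function $f$ does not depend on $M$, so we may take the infimum over $M$. ∎

Thms. 1 and 4 together show that the negative log-likelihood can be a poor data term for convex regularization, even when the noise model is correct. They also show that the worst-case loss is polynomial in the condition number.

**Corollary 4.1.** Let the noise be white Gaussian and let $\kappa$ be large. The supremum of $\mathcal R_{\rm cvx}/\mathcal R_{\rm mon}$ over dimensions, priors and matrices of condition number at most $\kappa$ lies between $c\kappa/\log^5\kappa$ and $4\kappa^2$.

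*Proof.* For the lower bound, take $d=\lfloor\kappa\rfloor$ and $\varepsilon=1/10$ in Thm. 1.

For the upper bound, replacing $A$ by $(A^\top A)^{1/2}$ leaves both risks unchanged, so assume that $A$ is invertible. Apply Thm. 4 with the identity matrix to the signal $A\theta$. This gives a convex $f$ such that
$$\mathbb E\|A(\hat\theta_f-\theta)\|^2\le4\,\mathbb E\|A(\hat\theta_M-\theta)\|^2$$
for every $M$. Bounding both sides with the extreme singular values of $A$ completes the proof. ∎

## 7 Conclusion

Requiring a monotone regularizer to be a gradient can increase the mean squared error by a factor nearly linear in the dimension. This occurs for inverse problems with Gaussian noise and for denoising with white impulse noise. In the single-impulse model the factor is optimal up to logarithms. In the Gaussian model a back-projected data term reduces it to 4.

Our lower bounds concern the least squares data term and penalties fixed before the observation is seen. The priors are worst-case constructions with very large supports, and they do not measure the gap on natural images. We have not determined the exact logarithmic factors or the exponent of $\kappa$ in Cor. 4.1.
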